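# Order and Message Dimension of Linear Collaborative Protocols for Synchronization of Unstable Discrete-time Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory and communication are needed to synchronize identical, stabilizable and detectable discrete-time agents that may be exponentially unstable. All agents run the same linear time-invariant protocol, which exchanges one message per sample and keeps its state bounded. The protocol must work on a prescribed family of directed graphs with spanning trees, possibly a single known graph. Let $\rho(A)$ be the spectral radius of the agent. Let $\Pi$ be the peak over $k$ of $\rho(A)^k$ times the best contraction achieved on the network spectrum by a polynomial of degree $k$. The minimal protocol order is comparable to $\Pi$. For integer weights and bounded in-degrees, the minimal number of scalars received per sample is comparable to the smaller of $\Pi$ and the number of distinct network eigenvalues. Here "comparable" allows constant factors and an arbitrarily small change of $\rho(A)$. On an unweighted undirected ring of $N$ exponentially unstable agents, the minimal order is $\rho(A)^{N/2+o(N)}$ and the minimal message dimension is $\Theta(N)$.

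## 1 Introduction

Synchronization of multi-agent systems (MAS) is a basic task in formation control and sensor networks; see the survey [2]. A central question is which agents can be synchronized by a protocol whose design and complexity do not depend on the size of the network.

For discrete-time agents without exponential instability, such protocols exist. Neutrally stable agents are treated in [4], and protocols that exchange controller states appear in [5]. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] gave a scale-free collaborative protocol for every stabilizable and detectable agent of order $n$ with eigenvalues in the closed unit disc. It has order $2n$, sends messages of dimension $n$, and works on every graph with a directed spanning tree.

For exponentially unstable agents the network matters. Consider single-input agents with a static gain on an undirected graph, and let $R$ be the ratio of the smallest to the largest nonzero Laplacian eigenvalue. You and Xie [6] proved that synchronization is possible exactly when the product of the moduli of the unstable eigenvalues is less than $(1+R)/(1-R)$. Sufficient conditions for directed graphs are given in [7], [8]. A dynamic filter relaxes the static condition [9], and dynamic output feedback leads to sufficient conditions involving unstable poles, nonminimum-phase zeros and relative degree [10].

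For integrator agents, polynomial filters give accelerated and finite-time consensus [11], [12]. The best worst-case rate with local memory over an eigenvalue interval is found in [13], which also shows that more memory can do better on a fixed graph. High-order consensus laws with fixed gains can lose stability as the network grows [14]. We are not aware of earlier lower bounds on the complexity of protocols that may have any order, exchange any internal variables, and be redesigned for each graph.

In this paper we obtain such bounds, together with a protocol that nearly attains them. The setting is that of [1]: identical stabilizable and detectable agents run one linear time-invariant protocol with one exchange per sample. We require the protocol states to remain bounded. Let $s$ be the number of distinct nontrivial network eigenvalues, and let $\Pi(b)$ be the peak defined in (5) below. For any $0<b<\rho(A)<b'$ we prove the following, with constants independent of the network size.

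- The minimal order plus one lies between constant multiples of $\Pi(\rho(A))$ and $\Pi(b')$, for every family of graphs with spanning trees.
- For integer weights and bounded in-degrees, the minimal number of scalars received per sample lies between constant multiples of $\min\{s,\Pi(b)\}$ and $\min\{s,\Pi(b')\}$. One protocol attains both upper bounds.
- Every family has a threshold $\Phi$ such that a common protocol exists if $\rho(A)<\Phi$ and none exists if $\rho(A)>\Phi$. The remaining poles, the zeros and the relative degree do not affect the threshold.
- Among unweighted undirected graphs of degree at most $d\ge3$, arbitrarily large networks can be synchronized with bounded complexity if $\rho(A)<\sqrt{d-1}$. They cannot if $\rho(A)>\sqrt{d-1}$.

We also prove a lower bound for periodic protocols. Equality at the thresholds is not settled, and no claim is made about protocols that differ from agent to agent.

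Several ideas come from earlier work. Our protocol keeps the observer and the variable $\eta_i$ of [1]. Stable compensators are known to require high order in some cases [15], and simultaneous stabilization is known to be linked to omitted values of analytic functions [16]. Our main tool, Lemma 4, is an inequality of Schottky type whose constants do not depend on the number of functions. Its proof combines Zalcman's rescaling [17] with the harmonic-function approach to Picard's theorem of Eremenko and Sodin [18] and Lewis [19]. The discriminant argument in Lemma 3 goes back to Fekete [20], and the graph estimates follow the polynomial method of [22].

### Notations and definitions

The spectral radius and trace of a square matrix $X$ are $\rho(X)$ and $\operatorname{tr}X$. We call $X$ Schur stable if $\rho(X)<1$. The Kronecker product is denoted by $\otimes$.

A weighted graph on $N\ge2$ nodes has adjacency matrix $\mathcal A=[a_{ij}]$, where $a_{ij}\ge0$, $a_{ii}=0$, and $a_{ij}>0$ indicates an edge from $j$ to $i$. It is *undirected* if $\mathcal A$ is symmetric and *unweighted* if all $a_{ij}\in\{0,1\}$. The in-degrees are $d_{in}(i)=\sum_ja_{ij}$, and $D_{in}=\operatorname{diag}\{d_{in}(i)\}$. The matrix

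$$D=[d_{ij}]=(I+D_{in})^{-1}(I+\mathcal A)$$

is row stochastic. If the graph has a directed spanning tree, then $1$ is a simple eigenvalue of $D$ and the other eigenvalues lie in the open unit disc [3]. We call these the *nontrivial* eigenvalues. They are the eigenvalues of $\tilde D=[d_{ij}-d_{Nj}]_{i,j<N}$, which represents $D$ on the differences between each node and node $N$.

## 2 Homogeneous MAS with Unstable Agents

Consider the agents

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\qquad i=1,\dots,N, \tag{1}$$

with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^p$. The following assumption holds throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $\rho(A)\ge1$.

Schur stable agents are excluded only because they synchronize without control. At each sample, agent $i$ sends a message $\omega_i\in\mathbb R^q$ and receives the $p+q$ scalars

$$\zeta_i=\sum_jd_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_jd_{ij}(\omega_i-\omega_j). \tag{2}$$

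A *collaborative protocol* of order $n_c$ and message dimension $q$ is a real system

$$\begin{aligned}
x_{i,c}(k+1)&=A_cx_{i,c}(k)+B_c\zeta_i(k)+C_c\hat\zeta_i(k),\\
u_i(k)&=F_cx_{i,c}(k)+G_c\zeta_i(k)+H_c\hat\zeta_i(k),\\
\omega_i(k)&=M_cx_{i,c}(k),
\end{aligned} \tag{3}$$

with $x_{i,c}\in\mathbb R^{n_c}$. This is the class used in [1], with direct feedthrough added.

**Problem 1.** Let $\mathbb G$ be a nonempty family of graphs, of any sizes, each having a directed spanning tree. The **state synchronization problem over $\mathbb G$** is to find one protocol (3) such that, for every graph in $\mathbb G$ and all initial conditions, $x_i(k)-x_j(k)\to0$ for all $i,j$ and all protocol states remain bounded.

Let $n^*$ be the least order and $q^*$ the least message dimension of a solution. Both are $\infty$ if there is none. When $\mathbb G$ contains all graphs with spanning trees, the problem is that of scale-free design. When $\mathbb G$ is a single graph, the designer has complete knowledge of the network.

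**Definition 1.** Let $\Lambda$ be the set of all nontrivial eigenvalues of graphs in $\mathbb G$, and let $s=|\Lambda|\le\infty$. With $\pi$ ranging over polynomials, define

$$E_k=\min\Big\{\sup_{\lambda\in\Lambda}|\pi(\lambda)|:\ \deg\pi\le k,\ \pi(1)=1\Big\}, \tag{4}$$

$$\Pi(b)=\sup_{k\ge0}b^kE_k,\qquad \Phi=\sup_{k\ge1}E_k^{-1/k}. \tag{5}$$

The minimum in (4) is a distance to a finite-dimensional affine space, so it is attained. Since $\Lambda$ is closed under conjugation, it is attained by a real polynomial $\pi_k$.

The sequence $E_k$ is nonincreasing, with $E_0=1$, $E_{j+k}\le E_jE_k$, and $E_k=0$ for $k\ge s$. Submultiplicativity gives $E_k^{1/k}\to1/\Phi$. Hence $1\le\Pi(b)<\infty$ for $0<b<\Phi$, and $\Pi(b)=\infty$ for $b>\Phi$. By definition, every polynomial $t$ of degree at most $k$ satisfies

$$|t(1)|\,E_k\le\sup_{\Lambda}|t|. \tag{6}$$

### Protocol Design

---

**Protocol 1: Collaborative protocol for a prescribed family of graphs**

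*Step 1.* Let $b>\rho(A)$ satisfy $\Pi(b)<\infty$. Set

$$\theta=\sqrt{\rho(A)/b},\quad \beta=\log\frac1{1-\theta},\quad J=\Big\lceil\frac{3\beta\,\Pi(b)}{\log(1/\theta)}\Big\rceil,\quad h=\min\{s,J\}.$$

Define real polynomials $P_j$ by the identity of formal power series

$$\exp\Big(-\sum_{j\ge1}\pi_j(\lambda)\frac{w^j}{j}\Big)=\sum_{j\ge0}P_j(\lambda)w^j. \tag{7}$$

Then $\deg P_j\le j$, and at $\lambda=1$ the series equals $1-w$. If $s<\infty$, replace each $P_j$ by its remainder modulo $(\lambda-1)\prod_{\mu\in\Lambda}(\lambda-\mu)$. This preserves its values on $\Lambda\cup\{1\}$. In all cases $\deg P_j\le\min\{j,s\}$, so there are real numbers $v_{lj}$ with

$$P(\lambda,w):=\sum_{j=0}^JP_j(\lambda)w^j=1-w+\sum_{l=1}^h\sum_{j=0}^{J-1}v_{lj}\,w^j\big(w(1-\lambda)\big)^l. \tag{8}$$

*Step 2.* Choose $K$ and $H$ so that $A-BK$ and $A-HC$ are Schur stable. Agent $i$ stores vectors $\hat x_i$, $\eta_i$, $\sigma_{i,1},\dots,\sigma_{i,J-1}$ and $\xi_{i,1},\dots,\xi_{i,h-1}$ in $\mathbb R^n$. It sends

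$$\omega_i=(\eta_i,\xi_{i,1},\dots,\xi_{i,h-1}).$$

Write the blocks of $\hat\zeta_i$ as $\hat\zeta_{i,0},\dots,\hat\zeta_{i,h-1}$. Put $r_{i,1}=\hat x_i-\hat\zeta_{i,0}$, $r_{i,l}=\hat\zeta_{i,l-1}$ for $2\le l\le h$, and $\sigma_{i,J}=0$. With all right-hand sides evaluated at time $k$, the protocol is

$$\begin{aligned}
\hat x_i(k+1)&=A\hat x_i-BK\hat\zeta_{i,0}+H(\zeta_i-C\hat x_i),\\
\eta_i(k+1)&=(A-BK)\eta_i+A\Big(\sigma_{i,1}+\sum_lv_{l0}r_{i,l}\Big),\\
\sigma_{i,j}(k+1)&=A\Big(\sigma_{i,j+1}+\sum_lv_{lj}r_{i,l}\Big),&&1\le j<J,\\
\xi_{i,l}(k+1)&=Ar_{i,l},&&1\le l<h,\\
u_i(k)&=-K\eta_i.
\end{aligned} \tag{9}$$

---

With $J=h=1$ and $v_{10}=1$, the equations (9) reduce to Protocol 2 of [1].

**Theorem 1.** *Let $b>\rho(A)$ and $\Pi(b)<\infty$. Then Protocol 1 solves Problem 1, and its states and the inputs $u_i$ tend to zero. It satisfies*

$$n_c\le2n\gamma\,\Pi(b),\qquad q\le n\min\{s,\gamma\,\Pi(b)\},$$

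*where $\gamma$ depends only on $\rho(A)/b$.*

The proof uses the following lemma.

**Lemma 1.** *$P(\lambda,w)\ne0$ for all $\lambda\in\Lambda$ and $|w|\le\rho(A)$.*

*Proof of Lemma 1.* Fix $\lambda\in\Lambda$, write $\Pi=\Pi(b)$, and let $F(w)=\sum_{j\ge1}\pi_j(\lambda)w^j/j$. Since $|\pi_j(\lambda)|\le\Pi b^{-j}$, the function $F$ is analytic for $|w|<b$, and $|F|\le\beta\Pi$ for $|w|\le\theta b$. Cauchy's estimate gives $|P_j(\lambda)|\le e^{\beta\Pi}(\theta b)^{-j}$. For $|w|\le\rho(A)=\theta^2b$, the choice of $J$ yields

$$|P(\lambda,w)-e^{-F(w)}|\le\frac{e^{\beta\Pi}\theta^{J+1}}{1-\theta}\le e^{2\beta\Pi}\theta^{J+1}<e^{-\beta\Pi}\le|e^{-F(w)}|.$$

Thus $P(\lambda,w)\neq0$. ∎

*Proof of Theorem 1.* The protocol has $n_c=n(J+h)$ and $q=nh$. This gives the bounds, with $\gamma=1+3\beta/\log(1/\theta)$.

Fix a graph in $\mathbb G$ and stack the variables of all agents. The observer error $\tilde e=((I-D)\otimes I)x-\hat x$ satisfies

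$$\tilde e(k+1)=(I\otimes(A-HC))\tilde e(k),$$

so $\tilde e\to0$. Let $e_i=x_i-\eta_i$. Then

$$e_i(k+1)=A\Big(e_i-\sigma_{i,1}-\sum_lv_{l0}r_{i,l}\Big),\qquad r_{i,1}=\sum_jd_{ij}(e_i-e_j)-\tilde e_i.$$

Let $S(\lambda)=S_0+(1-\lambda)S_1$ be the state matrix of the following system, whose variables are scalars:

$$e^+=e-\sigma_1-\sum_lv_{l0}r_l,\qquad \sigma_j^+=\sigma_{j+1}+\sum_lv_{lj}r_l,\qquad \xi_l^+=r_l.$$

Here $\sigma_J=0$, $r_1=(1-\lambda)e$, and $r_l=(1-\lambda)\xi_{l-1}$ for $l\ge2$.

The differences $(e_i,\sigma_i,\xi_i)-(e_N,\sigma_N,\xi_N)$ obey a linear system driven by $\tilde e$, with state matrix

$$\big(I\otimes S_0+(I-\tilde D)\otimes S_1\big)\otimes A. \tag{10}$$

Triangularizing $\tilde D$ shows that each eigenvalue of (10) is the product of an eigenvalue of $A$ and an eigenvalue of some $S(\lambda)$ with $\lambda\in\Lambda$.

Let $1/w$ be a nonzero eigenvalue of $S(\lambda)$. A corresponding eigenvector satisfies $\xi_l=wr_l$, and hence

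$$wr_l=\big(w(1-\lambda)\big)^le,\qquad \sigma_1=\sum_{j=1}^{J-1}w^j\sum_lv_{lj}r_l.$$

If $e=0$, all $r_l$, $\xi_l$ and $\sigma_j$ vanish. So $e\ne0$, and the equation for $e$ becomes $P(\lambda,w)=0$. By Lemma 1, $|1/w|\,\rho(A)<1$. Therefore (10) is Schur stable and these differences tend to zero.

Next,

$$(x_i-x_N)(k+1)=(A-BK)(x_i-x_N)(k)+BK(e_i-e_N)(k),$$

so the states synchronize. It follows that $\hat x=((I-D)\otimes I)x-\tilde e$ and all $r_{i,l}$ tend to zero. By (9), so do $\xi_{i,l}$, $\sigma_{i,j}$, $\eta_i$ and $u_i$. ∎

## 3 Limitations of Collaborative Protocols

We now consider an arbitrary protocol (3). Define

$$M(\lambda)=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix}+(1-\lambda)Z,\qquad Z=\begin{pmatrix}BG_c&BH_c\\B_c&C_c\end{pmatrix}\begin{pmatrix}C&0\\0&M_c\end{pmatrix}. \tag{11}$$

Note that $\operatorname{rank}Z\le p+q$, whatever the order of the protocol.

**Lemma 2.** *If (3) solves Problem 1, then $\rho(M(\lambda))\le1$ for all $\lambda\in\Lambda$, and $\rho(A_c)\le1$.*

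*Proof of Lemma 2.* In the variables $\chi_i=(x_i,x_{i,c})$, the closed-loop matrix is $I\otimes M(1)+(I-D)\otimes Z$. If $Dv=\lambda v$, then $v\otimes M(\lambda)^k\chi_0$ is a complex solution for every $\chi_0$.

For $\lambda\ne1$, an eigenvector $v$ is not constant. The differences $\chi_i-\chi_j$ are bounded, so $M(\lambda)^k\chi_0$ is bounded. For the all-ones vector $v$, the protocol states equal $A_c^kx_{i,c}(0)$, and these are also bounded. ∎

### 3.1 Protocol order

**Theorem 2.** *There is a constant $c>0$, depending only on $A$, such that for every family $\mathbb G$,*

$$n^*+1\ge c\,\Pi(\rho(A)).$$

*Proof of Theorem 2.* Let $z_1,\dots,z_\nu$ be the distinct nonzero eigenvalues of $A$, with algebraic multiplicities $n_1,\dots,n_\nu$. For $k\ge n$, the vector $(\operatorname{tr}A^{k-l})_{0\le l<\nu}$ is the image of $(n_iz_i^k)_i$ under the invertible Vandermonde matrix $[z_i^{-l}]$. Hence there is $c_A>0$ such that

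$$\max_{1\le j\le k}|\operatorname{tr}A^j|\ge c_A\,\rho(A)^k\qquad(k\ge n). \tag{12}$$

For a solution of Problem 1, put $t_j(\lambda)=\operatorname{tr}M(\lambda)^j-\operatorname{tr}A_c^j$. This polynomial has degree at most $j$, and $t_j(1)=\operatorname{tr}A^j$. By Lemma 2, $|t_j|\le n+2n_c$ on $\Lambda$. Then (6) gives

$$|\operatorname{tr}A^j|\,E_k\le n+2n_c\qquad(1\le j\le k). \tag{13}$$

Thus $c_A\rho(A)^kE_k\le n+2n_c$ for $k\ge n$. For $k<n$ we have $\rho(A)^kE_k\le\rho(A)^n$. ∎

Theorems 1 and 2 give the solvability threshold of an arbitrary family.

**Corollary 1.** *Problem 1 is solvable if $\rho(A)<\Phi$ and is not solvable if $\rho(A)>\Phi$.*

**Remark 1.** Three special cases relate the threshold to earlier work.

1. For the family of all graphs with spanning trees, $1$ lies in the closure of $\Lambda$. So $\Phi=1$, and the eigenvalue assumption of [1] is necessary for Problem 1.
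2. For a finite family, $\Phi=\infty$. On unweighted graphs with spanning trees, an upper bound on $N$ therefore suffices to synchronize any stabilizable and detectable agent.
3. If $\Lambda=[\lambda_-,\lambda_+]$ and $R=(1-\lambda_+)/(1-\lambda_-)$, the extremal property of Chebyshev polynomials gives $\Phi=(1+\sqrt R)/(1-\sqrt R)$. Its reciprocal is the rate found for integrators in [13]. In contrast with [6], this threshold bounds only the largest eigenvalue modulus of $A$, rather than the product of the unstable ones.

### 3.2 Message dimension

The bound (13) says nothing when the order is unrestricted. We now show that, if $\Lambda$ has enough well-separated points, the order can essentially be replaced by $p+q$.

**Definition 2.** Let $0<\kappa\le1$. Points $\mu_1,\dots,\mu_\nu$ are *$\kappa$-spread* if

$$\prod_{i<j}|\mu_i-\mu_j|\ge\kappa^{\nu(\nu-1)/2}.$$

Let $s_\kappa$ be the supremum of the sizes of $\kappa$-spread subsets of $\Lambda$.

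**Theorem 3.** *Let $0<b<\rho(A)$ and $0<\kappa\le1$. There is a constant $c>0$, depending only on $A$, $b$ and $\kappa$, such that for every family $\mathbb G$,*

$$p+q^*\ge c\min\{s_\kappa,\Pi(b)\}.$$

*If all graphs in $\mathbb G$ have integer weights and in-degrees at most $d$, then*

$$p+q^*\ge c\min\{s,\Pi(b)\},$$

*with $c>0$ depending only on $A$, $b$ and $d$.*

We need three lemmas. The first supplies spread sets.

**Lemma 3.** *Let $d$ be a positive integer.*

1. *If all graphs in $\mathbb G$ have integer weights and in-degrees at most $d$, then $s_\kappa=s$ for $\kappa=1/(d+1)!$.*
2. *Suppose $\mathbb G$ contains an undirected graph with nonzero weights at least $1$, in-degrees at most $d$, and diameter $\delta$, counted in edges. Then $s_\kappa\ge\delta$ for $\kappa=1/(2(d+1)^2)$.*

*Proof of Lemma 3.* For part 1, let $Q=(d+1)!$, so that each $QD$ is an integer matrix. Let $\mu_1,\dots,\mu_\nu$ be all the distinct nontrivial eigenvalues of a finite subfamily. The numbers $Q\mu_i$ are algebraic integers, and Galois conjugation permutes them. Hence $\prod_{i<j}(Q\mu_i-Q\mu_j)^2$ is a nonzero integer, so the points are $1/Q$-spread. Taking the supremum over finite subfamilies proves the claim.

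For part 2, the matrix $D$ of the given graph is similar to

$$D_s=(I+D_{in})^{-1/2}(I+\mathcal A)(I+D_{in})^{-1/2}. \tag{14}$$

This matrix is symmetric and nonnegative, and its entries on edges are at least $1/(d+1)$.

Let $t$ be monic of degree $k$, with $1\le k<\delta$. For two nodes at distance $k+1$, the corresponding entry of $(D_s-I)t(D_s)$ equals that of $D_s^{k+1}$. It is therefore at least $(d+1)^{-k-1}$. The norm of $(D_s-I)t(D_s)$ is at most twice the largest value of $|t|$ on the nontrivial eigenvalues. So some $\mu\in\Lambda$ satisfies

$$|t(\mu)|\ge\tfrac12(d+1)^{-k-1}\ge\kappa^k.$$

Start with any $\mu_1\in\Lambda$, and choose $\mu_{k+1}$ in this way for $t(\lambda)=\prod_{j\le k}(\lambda-\mu_j)$. The resulting $\delta$ points are $\kappa$-spread. ∎

The second lemma is the main analytic step. Put $\varepsilon_0=89^{-2}$.

**Lemma 4.** *Let $f_1,\dots,f_\nu$ be real harmonic functions on $|w|<1$ with $f_i(0)=0$. Let $\bar f=\max_if_i$ and $L>0$. Suppose that, at every $w$, fewer than $\varepsilon_0\nu$ indices satisfy $f_i(w)<\bar f(w)-L$. Then*

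$$\bar f(w)-f_i(w)\le L(1-|w|)^{-44}\qquad\text{for all }i\text{ and }|w|<1.$$

*Proof of Lemma 4.* By scaling, take $L=1$. Replacing $f_i(w)$ by $f_i(tw)$ and finally letting $t\uparrow1$, we may assume harmonicity near the closed disc. Define the continuous functions

$$\varphi_i=1+\bar f-f_i\ge1,\qquad g=\max_{i,j}\frac{|\nabla(f_i-f_j)|}{\varphi_i+\varphi_j}.$$

Along a segment parametrized by length, $\bar f$ is Lipschitz. Almost everywhere its derivative equals that of a maximizing $f_j$, for which $\varphi_j=1$. Therefore

$$|(\log\varphi_i)'|\le g\,\frac{\varphi_i+1}{\varphi_i}\le2g\quad\text{almost everywhere}. \tag{15}$$

It suffices to prove $(1-|w|)g(w)\le22$. Indeed, $\varphi_i(0)=1$, and integrating (15) along a radius then gives the result.

Suppose instead that the maximum of $(1-|w|)g(w)$ exceeds $22$. Let it be attained at $w_0$, and write $g_0=g(w_0)$. The closed disc $\Omega$ with center $w_0$ and radius $11/g_0$ has radius less than $(1-|w_0|)/2$. By maximality, $g\le2g_0$ on $\Omega$.

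Choose a maximal subset of $\Omega$ with mutual distances at least $1/(4g_0)$. Comparing areas shows that it has at most $89^2$ points. By hypothesis, fewer than $89^2\varepsilon_0\nu=\nu$ indices have $\varphi_i>2$ at one or more of these points. So some index $l$ has $\varphi_l\le2$ at all of them. Every point of $\Omega$ lies within $1/(4g_0)$ of the subset, and (15) gives

$$\varphi_l\le2e<6\quad\text{on }\Omega.$$

Consequently, each harmonic function $h_i=5+f_l-f_i$ satisfies $0<h_i\le5\varphi_i$ on $\Omega$. Harnack's gradient inequality yields

$$|\nabla h_i(w_0)|\le\frac{2h_i(w_0)}{11/g_0}\le\frac{10}{11}\,g_0\,\varphi_i(w_0).$$

Since $f_i-f_j=h_j-h_i$, it follows that $g_0\le\frac{10}{11}g_0$. This contradicts $g_0>0$. ∎

We will also use Carathéodory's inequality. If $\psi(w)=\sum_{j\ge1}\psi_jw^j$ is analytic for $|w|<r$ and $\operatorname{Re}\psi\le V$ there, then

$$|\psi_j|\le2Vr^{-j}. \tag{16}$$

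It will be applied through the expansion

$$\log\det(I-wX)=-\sum_{j\ge1}\operatorname{tr}X^j\,\frac{w^j}{j}, \tag{17}$$

which holds near $w=0$.

**Lemma 5.** *Let $M(\lambda)=M_0+\lambda M_1$ be a square matrix pencil of any size, with $\operatorname{rank}M_1\le m$ for an integer $m\ge1$. Suppose $\rho(M(\lambda))\le1$ on $\Lambda$ and $s_\kappa\ge4m/\varepsilon_0$. Put $\Delta(\lambda,w)=\det(I-wM(\lambda))$. Then there is $\mu\in\Lambda$ such that, for each $0<r<1$,*

$$\log\left|\frac{\Delta(\lambda,w)}{\Delta(\mu,w)}\right|\le Um\qquad(|\lambda|\le1,\ |w|\le r), \tag{18}$$

$$\big|\operatorname{tr}M(1)^j-\operatorname{tr}M(\mu)^j\big|\,E_j\le2Umj\,r^{-j}\qquad(j\ge1). \tag{19}$$

*The constant $U$ depends only on $\kappa$ and $r$.*

*Proof of Lemma 5.* Take $\kappa$-spread points $\mu_1,\dots,\mu_\nu$ in $\Lambda$ with $\nu\ge4m/\varepsilon_0$. Put

$$\Gamma=\log(2/\kappa),\qquad L=m(1+8\Gamma/\varepsilon_0^2).$$

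We first show that every polynomial $t$ of degree at most $m$ and every index set $\mathcal I$ with $|\mathcal I|\ge\varepsilon_0\nu$ satisfy

$$\max_{|\lambda|\le1}|t(\lambda)|\le e^L\max_{i\in\mathcal I}|t(\mu_i)|. \tag{20}$$

For $i\ne j$ let $\ell_{ij}=\log(2/|\mu_i-\mu_j|)\ge0$. The spread condition gives $\sum_{i\ne j}\ell_{ij}\le\nu^2\Gamma$. We have $|\mathcal I|\ge2m+2$. Averaging over the subsets of $\mathcal I$ of size $2m+2$ gives one, say $\mathcal I'$, with

$$\sum_{i\ne j\in\mathcal I'}\ell_{ij}\le\Big(\frac{2m+2}{|\mathcal I|}\Big)^2\nu^2\Gamma\le\frac{4(m+1)^2\Gamma}{\varepsilon_0^2}.$$

Keep the $m+1$ indices with the smallest row sums within $\mathcal I'$. Each of these row sums is at most $4(m+1)\Gamma/\varepsilon_0^2\le8m\Gamma/\varepsilon_0^2$. On the closed unit disc, each Lagrange basis polynomial for the retained points is therefore bounded by $\exp(8m\Gamma/\varepsilon_0^2)$. Since $m+1\le e^m$, interpolation proves (20).

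The rank assumption implies that $\Delta(\cdot,w)$ has degree at most $m$. For $\lambda\in\Lambda$, the function $\Delta(\lambda,\cdot)$ has no zeros in the open unit disc. Thus the functions $f_i(w)=\log|\Delta(\mu_i,w)|$ are harmonic there, and they vanish at $0$.

By (20), fewer than $\varepsilon_0\nu$ indices can satisfy $f_i(w)<\bar f(w)-L$ at any given $w$. Also by (20), $\log|\Delta(\lambda,w)|\le\bar f(w)+L$ for $|\lambda|\le1$. Lemma 4 now gives (18), with $\mu=\mu_1$ and

$$U=2(1+8\Gamma/\varepsilon_0^2)(1-r)^{-44}.$$

For $\lambda\in\Lambda$, the quotient in (18) has an analytic logarithm that vanishes at $w=0$. By (16) and (17),

$$|\operatorname{tr}M(\lambda)^j-\operatorname{tr}M(\mu)^j|\le2Umj\,r^{-j}\qquad(\lambda\in\Lambda).$$

The expression inside the modulus is a polynomial in $\lambda$ of degree at most $j$. So (6) gives (19). ∎

*Proof of Theorem 3.* Take a solution of Problem 1 and put $m=p+q$. If $s_\kappa<4m/\varepsilon_0$, the first assertion holds with $c=\varepsilon_0/4$. Otherwise Lemmas 2 and 5 apply to the pencil (11).

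Choose $r\in(b/\rho(A),1)$ such that $\det(I-wA)\ne0$ on $|w|=r$. Below, $c_1,c_2$ depend only on $A$, $b$ and $\kappa$. We have

$$\Delta(1,w)=\det(I-wA)\det(I-wA_c).$$

By (18), on the circle $|w|=r$,

$$\log\left|\frac{\det(I-wA_c)}{\Delta(\mu,w)}\right|\le c_1m.$$

Since $\rho(A_c)\le1$, this quotient is analytic and zero-free in the open unit disc. The same bound therefore holds for $|w|\le r$, and (16) and (17) give

$$|\operatorname{tr}A_c^j-\operatorname{tr}M(\mu)^j|\le2c_1mj\,r^{-j}.$$

Now use $\operatorname{tr}M(1)^j=\operatorname{tr}A^j+\operatorname{tr}A_c^j$, together with (19) and $E_j\le1$. We obtain

$$|\operatorname{tr}A^j|\,E_j\le c_2mj\,r^{-j}.$$

By (12) and the monotonicity of $E_k$,

$$b^kE_k\le\frac{c_2}{c_A}\,m\,k\Big(\frac{b}{r\rho(A)}\Big)^k\qquad(k\ge n).$$

Since $b<r\rho(A)$, the right side is at most a constant times $m$, uniformly in $k$. For $k<n$ we have $b^kE_k\le\rho(A)^n$. Hence $\Pi(b)$ is at most a constant times $m$, which proves the first assertion. The second follows from part 1 of Lemma 3. ∎

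### 3.3 Periodic protocols

A lower bound on communication remains if the gains may vary periodically and the protocol states may grow together.

**Problem 2.** The **periodic state synchronization problem over $\mathbb G$** is to find a protocol (3), with matrices periodic in $k$ of period $\tau\ge1$, such that $x_i-x_j\to0$ and $x_{i,c}-x_{j,c}$ is bounded for all $i,j$. This must hold for every graph in $\mathbb G$ and all initial conditions.

Define $T(b)=\inf\{k\ge1:\ b^kE_k<1\}$.

**Theorem 4.** *Let $1\le b<\rho(A)$ and $0<\kappa\le1$. There is a constant $c>0$, depending only on $\rho(A)$, $b$ and $\kappa$, such that every solution of Problem 2 satisfies*

$$\tau(p+q)\ge c\min\{s_\kappa,T(b)\}.$$

We use the following case of Turán's second main theorem on power sums [21, Chapter 5].

**Lemma 6.** *If $z_1,\dots,z_\nu$ are complex numbers with $\max_i|z_i|=1$, then for each integer $k\ge0$,*

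$$\max_{k<j\le k+\nu}\Big|\sum_iz_i^j\Big|\ge\Big(\frac{\nu}{8e(k+\nu)}\Big)^\nu.$$

*Proof of Theorem 4.* Let $M^{(k)}(\lambda)$ be the matrix (11) at time $k$. Let $M(\lambda)$ now denote the block cyclic matrix with $M^{(k)}(\lambda)$ in block position $(k+1\bmod\tau,\,k)$, for $0\le k<\tau$.

The matrix $M(\lambda)^\tau$ is block diagonal, and each block has the eigenvalues of $M^{(\tau-1)}(\lambda)\cdots M^{(0)}(\lambda)$. The eigenvector argument of Lemma 2 gives $\rho(M(\lambda))\le1$ on $\Lambda$. At $\lambda=1$ the product is block triangular with a diagonal block $A^\tau$, so $\rho(M(1))\ge\rho(A)$. The coefficient of $\lambda$ in $M(\lambda)$ has rank at most $m=\tau(p+q)$.

As before, we may assume $s_\kappa\ge4m/\varepsilon_0$ and apply Lemma 5. Fix $b/\rho(A)<r<r'<1$. The constants $c_1,c_2,c_3$ below depend only on $\rho(A)$, $b$ and $\kappa$.

The function $\psi(w)=\Delta(1,w)/\Delta(\mu,w)$ is analytic in the unit disc, with $\psi(0)=1$. Its zeros in $|w|\le r$ are the reciprocals of the eigenvalues $z_i$ of $M(1)$ with $|z_i|\ge1/r$, counted with multiplicity. The largest of these eigenvalues has modulus at least $\rho(A)$. By (18) at radius $r'$ and Jensen's formula, their number is at most $\nu=c_1m$, where $c_1$ is a positive integer.

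On $|w|=r'$ we have $|1-z_iw|\ge r'/r-1$. Hence the analytic function

$$\psi_0(w)=\psi(w)\Big/\prod_i(1-z_iw)$$

satisfies $\log|\psi_0|\le c_2m$ on $|w|\le r'$. It has no zeros in $|w|\le r$. By (16) and (17),

$$\Big|\operatorname{tr}M(1)^j-\operatorname{tr}M(\mu)^j-\sum_iz_i^j\Big|\le2c_2mj\,r^{-j}.$$

Together with (19), this gives

$$\Big|\sum_iz_i^j\Big|\,E_j\le c_3mj\,r^{-j}. \tag{21}$$

Append zeros to the list of the $z_i$ so that it has length $\nu$. Let $l$ be a positive integer. Lemma 6, after normalization, gives an index $j$ with $l\nu<j\le(l+1)\nu$ and

$$\Big|\sum_iz_i^j\Big|\ge\rho(A)^j\big(8e(l+1)\big)^{-\nu}\ge a_l^j,\qquad a_l:=\rho(A)\big(8e(l+1)\big)^{-1/l}.$$

Since $m\le j$, (21) implies

$$b^jE_j\le c_3j^2\Big(\frac b{ra_l}\Big)^j.$$

As $l\to\infty$, $a_l$ tends to $\rho(A)>b/r$, while $j>l$. So the right side is less than $1$ for a sufficiently large $l$ depending only on $\rho(A)$, $b$ and $\kappa$. Then $T(b)\le(l+1)c_1m$. ∎

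**Remark 2.** The results also give the cost of a prescribed convergence rate $\alpha\in(0,1)$. Suppose we require $\alpha^{-k}(x_i-x_j)\to0$, with $\alpha^{-k}x_{i,c}$ bounded. Rescaling the signals turns this into Problem 1 for $(A/\alpha,B/\alpha,C)$. Theorems 1–3 apply whenever that triple satisfies Assumption 1, as it does for controllable and observable integrator chains.

## 4 Examples

In this section $\rho(A)>1$, and $\mathbb G$ is a single graph unless stated otherwise. The lower bounds thus allow a new design for every network. Constants may depend on the agent and on the degree bound $d$, but not on $N$.

Call a graph *$d$-admissible* if it is connected and undirected, its nonzero weights are at least $1$, and its in-degrees are at most $d$. For a set $\mathcal B$ of nodes, put

$$\operatorname{vol}\mathcal B=\sum_{j\in\mathcal B}(1+d_{in}(j)).$$

Each summand lies in $[2,d+1]$. Let $\mathcal V$ denote the set of all nodes.

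**Lemma 7.** *If $\mathcal B$ is a ball of radius $k$ in a $d$-admissible graph, then*

$$E_k^2\ge\frac2{\operatorname{vol}\mathcal B}-\frac2{\operatorname{vol}\mathcal V}.$$

*In particular, $E_k\ge2/((d+1)N)$ whenever $k$ is less than the diameter $\delta$.*

*Proof of Lemma 7.* The matrix $D_s$ in (14) fixes the unit vector $\phi$ with entries $\phi_j=\sqrt{(1+d_{in}(j))/\operatorname{vol}\mathcal V}$. Let $i$ be the center of $\mathcal B$, and let $y$ be column $i$ of $\pi_k(D_s)$. Then $y$ is supported in $\mathcal B$, and $\phi^{\mathsf T}y=\phi_i$. The Cauchy–Schwarz inequality and the spectral theorem give

$$\frac{1+d_{in}(i)}{\operatorname{vol}\mathcal B}\le\|y\|^2\le\frac{1+d_{in}(i)}{\operatorname{vol}\mathcal V}+E_k^2.$$

This proves the first inequality. For $k<\delta$, choose a ball that omits a node. Then $E_k^2\ge4/(\operatorname{vol}\mathcal V)^2$. ∎

**Case I: Graphs of large diameter.** Consider a sequence of $d$-admissible graphs with $\delta/\log N\to\infty$, such as grids of a fixed dimension. For large $N$,

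$$n^*\ge c\,\rho(A)^\delta/N,\qquad q^*\ge c\,\delta.$$

Every solution of Problem 2 satisfies $\tau(p+q)\ge c\,\delta$. If the weights are integers, then $q^*=\Theta(s)$.

The bound on $n^*$ follows from Theorem 2 and Lemma 7. For the others, fix $1<b<\rho(A)$. For large $N$,

$$\Pi(b)\ge\frac{2b^{\delta-1}}{(d+1)N}\ge N>s.$$

The claims about $q^*$ now follow from Theorems 1 and 3 and Lemma 3. If $T(b)<\delta$, some multiple $k$ of $T(b)$ lies in $[\delta/2,\delta)$. Submultiplicativity then gives $E_k<b^{-\delta/2}$, which contradicts Lemma 7 for large $N$. Thus $T(b)\ge\delta$, and Theorem 4 gives the periodic bound.

**Case II: Unweighted rings and paths.** For the undirected ring, $s=\delta=\lfloor N/2\rfloor$. For the undirected path, $s=\delta=N-1$. In both cases Lemma 7 gives $E_{s-1}\ge2/(3N)$.

For the directed ring, $s=N-1$ and $D$ is normal. If $k<N-1$, the matrix $\pi_k(D)$ has a zero entry. Hence $E_k=\|\pi_k(D)-\mathbf 1\mathbf 1^{\mathsf T}/N\|\ge1/N$, where $\mathbf 1$ is the all-ones vector.

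In all three cases, for every $b\geq1$,

$$\frac{2b^{s-1}}{3N}\le\Pi(b)\le b^{s-1}.$$

Theorems 1–3, with $b\downarrow\rho(A)$ in Theorem 1, give the following.

| Graph | Minimal order $n^*$ | Minimal message dimension $q^*$ |
|---|---|---|
| Undirected ring | $\rho(A)^{N/2+o(N)}$ | $\Theta(N)$ |
| Undirected path | $\rho(A)^{N+o(N)}$ | $\Theta(N)$ |
| Directed ring | $\rho(A)^{N+o(N)}$ | $\Theta(N)$ |

For example, take $x_i(k+1)=1.1\,x_i(k)+u_i(k)$ and $y_i=x_i$ on an undirected ring of $1000$ agents. By (13), $1+2n_c\ge1.1^{499}/1500$. Every solution of Problem 1 therefore has more than $10^{17}$ states per agent.

**Case III: The best networks of bounded degree.** Let $d\ge3$, and first suppose $\rho(A)>\sqrt{d-1}$. Then every sufficiently large $d$-admissible graph satisfies

$$n^*\ge c\,N^{\frac{\log\rho(A)}{\log(d-1)}-\frac12},\qquad q^*\ge c\log N.$$

Indeed, a ball of radius $k$ has at most $3(d-1)^k$ nodes. Take the largest $k$ with $3(d+1)(d-1)^k\le N$. Then $\operatorname{vol}\mathcal B\le N$ and $\operatorname{vol}\mathcal V\ge2N$. So $\delta>k\ge c\log N$, and Lemma 7 gives $\Pi(b)\ge b^k/\sqrt N$. Theorem 2 gives the first bound. Theorem 3 and part 2 of Lemma 3 give the second, with any $b\in(\sqrt{d-1},\rho(A))$.

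Now suppose $\rho(A)<\sqrt{d-1}$. For $2\sqrt{d-1}<t<d$, let $\mathbb G$ be the family of connected, unweighted, undirected $d$-regular graphs whose adjacency eigenvalues other than $d$ lie in $[-t,t]$. By Friedman's theorem [23], a uniformly random $d$-regular graph belongs to this family with probability tending to one as $N\to\infty$.

For these graphs $D=(I+\mathcal A)/(d+1)$, and Chebyshev polynomials give

$$\Phi\ge\frac dt+\sqrt{\frac{d^2}{t^2}-1}.$$

The right side tends to $\sqrt{d-1}$ as $t\downarrow2\sqrt{d-1}$. For $t$ close enough to this value, Corollary 1 provides one protocol, of fixed order and message dimension, that synchronizes the agents on every graph in the family.
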